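\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\SG}{\textnormal{\scshape SplitGroup-2k}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Warm-Start Guarantee for\\
Federated Socially Fair $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions that cannot share records can still cluster them jointly by sending a few
sampled representatives of each demographic group to a server. Reddy, Deeraj S K, Raza and
Prakash showed that this initializer approximates socially fair $k$-means within
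$O(\log^2k)$, however the groups are spread over the institutions. Their proof imports the
$5(\ln k+2)$ guarantee for $k$-means++. We prove their theorem from first principles, with
the same constants, quantization terms and multi-group extension. The main simplification
concerns the factor $5$ lost by a single draw. Its published proof uses symmetrization, a
three-case inequality and an optimization over order polytopes. We obtain it from a
variance bound and one triangle inequality. A standard count of wasted draws and three more
triangle inequalities then give the theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A consortium of clinics may want shared patient profiles that fit every demographic group,
while each clinic keeps its own records and can erase them on request.
\citet{reddy2026unlearning} give an initializer, \SG, for this setting. Each client
summarizes each group separately by $D^2$-sampling ($k$-means++ seeding), and a server
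samples $k$ centers from the weighted summaries. A deletion at one client leaves the other
clients' summaries intact. Their main theorem bounds the expected worst-group cost by
$O(\log^2k)$ times the optimum, plus a quantization term.

\paragraph{Why the sampling bound is the hard part.}
Suppose that every client holds one record, the groups have equal sizes, and nothing is
quantized. Then \SG{} is ordinary $k$-means++. Every proof of the theorem must therefore
analyze $k$-means++ or cite an analysis. The original proof cites
\citet{makarychev2020improved}, whose key lemma says that a $D^2$-draw from a cluster
leaves that cluster with at most $5$ times its optimal cost in expectation. Substituting
the easier factor $8$ of \citet{arthur2007kmeanspp} does not give the stated constants.

This leads to our question: \emph{does the whole theorem, constants included, follow from
an argument as elementary as the one for the factor $8$?}

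\paragraph{Our approach.}
Distance to a set of centers is a $1$-Lipschitz function. On any cluster, its standard
deviation is therefore at most the cluster's root-mean-square radius. Splitting this
function into its mean and its fluctuation gives the factor $5$ directly. We then join the
client and server stages in a single $L_2$ norm, taken over records and all random draws at
once.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \emph{A short proof of the factor $5$.} The proof of Lemma~\ref{lem:one} has no sums
over pairs, no case analysis and no extremal problem. It covers real weights and the first
draw without further work.
\item \emph{The full theorem with no imported result.} Theorem~\ref{thm:main} contains
every warm-start bound of \citet{reddy2026unlearning} for \SG. The complete proof is
Appendix~\ref{app:proof}.
\end{itemize}

Section~\ref{sec:setting} specifies the initializer. Section~\ref{sec:theory} states the
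results and compares the two proofs.

\section{Related Work}
\label{sec:related}
The socially fair objective is due to \citet{ghadiri2021socially} and
\citet{abbasi2021equitable}. Reclustering weighted local centers, analyzed by triangle
inequalities, goes back to \citet{guha2003streams}. It was combined with $D^2$-sampling by
\citet{ailon2009streaming} and, for federated unlearning, by \citet{pan2023mufc}. Our last
step condenses the root-cost calculation of \citet[Appendix~B]{reddy2026unlearning}.

Lemmas~\ref{lem:one} and~\ref{lem:many} are weighted forms of results of
\citet[Section~4]{makarychev2020improved}. The argument closest to our proof of
Lemma~\ref{lem:one} is the factor-$8$ proof of \citet{arthur2007kmeanspp}. From it we borrow
the device of splitting the sampling weight in two and using a different arm of a minimum
on each part. We differ in setting aside the optimal cost first and in splitting at the
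mean. Our proof of Lemma~\ref{lem:many} is the potential argument of
\citet{dasgupta2013notes}.

Two recent preprints obtain sharper constants for $k$-means++ with additional machinery.
\citet{reddy2026exact} determines the exact worst-case ratio, which is at most $2\ln k+4$.
Even the warm-up bound in that paper uses both the factor-$5$ lemma and Dasgupta's
argument, and adds an analysis of repeated draws from a cluster. \citet{kaplan2026tight}
reach the leading constant $(3+\sqrt5)/2$ by dividing the sampling mass into balanced and
imbalanced parts and comparing the run with an auxiliary equal-mass process. We need
neither refinement.

\section{Problem Setting and Initialization Procedure}
\label{sec:setting}

\paragraph{Records and objective.}
A finite indexed family $X$ of records in $\R^d$ is divided among clients and, separately,
into $m$ groups of sizes $n_g>0$. Let $g(x)$ be the group of $x$, and let $|\cdot|$ denote
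the Euclidean norm. For a $k$-tuple of centers $\mathbf C$, put
\[
\Phi_g(\mathbf C)=\frac1{n_g}\sum_{x:g(x)=g}\dist(x,\mathbf C)^2,\qquad
\Phi=\max_g\Phi_g,\qquad G=\sum_g\Phi_g .
\]
Thus $\Phi\le G\le m\Phi$. We write $\Phi^*$ and $G^*$ for the minima over all $k$-tuples.

\paragraph{Weighted $D^2$-sampling.}
For a finite indexed family $Y$ with weights $w_y\ge0$, not all zero, let
$\cost(Y,\mathbf C)=\sum_yw_y\dist(y,\mathbf C)^2$. The sampler makes $k$ draws. The first
has law proportional to $w_y$. Each later draw has law proportional to $w_y$ times the
squared distance from $y$ to the nearest earlier draw. If $Y$ has at most $k$ points, all
are kept. If the cost reaches zero early, a fixed rule fills the remaining slots. Both
exceptions end with cost zero.

\paragraph{The initializer \SG.}
A \emph{slice} consists of the records of one group at one client. Each nonempty slice runs
the sampler with equal weights. A record $x$ is assigned to the nearest point $z_x$
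selected in its slice, and that point is quantized to an \emph{anchor} $q_x$. The server
gives each anchor the total weight $\sum 1/n_{g(x)}$ of its assigned records and runs the
sampler on the anchors. It may then apply anchor-Lloyd steps that do not raise the weighted
anchor cost. The output is $\mathbf C^{(0)}$.

\section{Approximation Theory}
\label{sec:theory}
Let $\alpha_k=5(\ln k+2)$. For $m=2$, the following is Theorem~1 of
\citet{reddy2026unlearning}, including the bounds displayed in their Appendix~B. General
$m$ is their multi-group extension.

\begin{theorem}[Split-group warm start]
\label{thm:main}
Suppose that all draws follow their exact laws, that the server's randomness is independent
of the clients', and that $|q_x-z_x|^2\le d\gamma^2/4$ for every $x$. With or without
anchor-Lloyd steps,
\begin{equation}
\sqrt{\E G(\mathbf C^{(0)})}\le
\sqrt{\alpha_k}(\sqrt{\alpha_k}+2)\sqrt{G^*}
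+(1+\sqrt{\alpha_k})\sqrt{md\gamma^2/4}.
\label{eq:root}
\end{equation}
Consequently, for every $\eta>0$,
\begin{equation}
\E\Phi(\mathbf C^{(0)})\le
m(1+\eta)\alpha_k(\sqrt{\alpha_k}+2)^2\Phi^*
+(1+1/\eta)(1+\sqrt{\alpha_k})^2\,\frac{md\gamma^2}{4},
\label{eq:additive}
\end{equation}
and when $\gamma=0$,
\begin{equation}
\E\Phi(\mathbf C^{(0)})\le\E G(\mathbf C^{(0)})
\le\alpha_k(\sqrt{\alpha_k}+2)^2G^*
\le m\,\alpha_k(\sqrt{\alpha_k}+2)^2\Phi^*.
\label{eq:zero}
\end{equation}
\end{theorem}

The proof rests on two lemmas, one for a single draw and one for a full run. For a weighted
family $P$, let $\phi(P)=\min_{c\in\R^d}\sum_{y\in P}w_y|y-c|^2$.

\begin{lemma}[One draw]
\label{lem:one}
Let $D:\R^d\to[0,\infty)$ be $1$-Lipschitz, with $\sum_{y\in P}w_yD(y)^2>0$. Draw $c\in P$
with probability proportional to $w_cD(c)^2$. Then
\[
\E\sum_{y\in P}w_y\min\{D(y),|y-c|\}^2\le5\phi(P).
\]
\end{lemma}

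\begin{lemma}[A full run]
\label{lem:many}
Let $\mathbf C$ be the output of weighted $D^2$-sampling on $Y$. For every $k$-tuple
$\mathbf S$ in $\R^d$, we have $\E\cost(Y,\mathbf C)\le\alpha_k\cost(Y,\mathbf S)$.
\end{lemma}

\paragraph{Why one draw loses only $5$.}
The constant arises as $1+(1+1)^2$. The first unit is the cost of serving $P$ from its
centroid. The two units inside the square come from the mean of $D$ and from its
fluctuation. Table~\ref{tab:compare} lists what each step of our proof replaces.

\begin{table}[ht]
\centering\small
\caption{What becomes simpler? The middle column describes the proof of
\citet{reddy2026unlearning} together with the results it cites.}
\label{tab:compare}
\smallskip
\begin{tabularx}{\linewidth}{lXX}
\toprule
Step & Earlier proof & This proof\\
\midrule
Factor $5$ & Symmetrize over pairs, prove a three-case inequality, and find the extreme
points of order polytopes & One variance bound and one triangle inequality\\
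First draw & Separate lemma & Lemma~\ref{lem:one} with constant $D$\\
Weights & Replace rational weights by copies & No reduction\\
Full run & Two-parameter induction, or Dasgupta's potential & Dasgupta's potential\\
Two stages & Six Minkowski steps, a conditional root bound, and the optimum of the anchor
instance & Three triangle inequalities in one norm, with one fixed comparator\\
\bottomrule
\end{tabularx}
\end{table}

\section{Limitations and Conclusion}
The warm-start guarantee follows from the triangle inequality, Cauchy--Schwarz and the
centroid identity. All the statements above were known. Our contribution is the proof of
Lemma~\ref{lem:one} and the shorter assembly. We know of no earlier occurrence of that
proof, although our account of \citet{reddy2026exact} and \citet{kaplan2026tight} relies on
their own overviews. We do not recover their sharper constants. As in the original theorem,
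sampling is ideal. The separate results of \citet{reddy2026unlearning} on merged summaries
and exact replay are outside our scope.

\section*{AI Use Statement}
This paper was written by an AI system. Its proofs have not been machine-checked.

\appendix
\section{Proof of the Warm-Start Guarantee}
\label{app:proof}

\paragraph{Objective and strategy.}
We bound one draw, then one run, then the two stages together. We use the centroid
identity: if weights $w_y$ sum to one and $\mu=\sum_yw_yy$, then expanding the square gives
\[
\textstyle\sum_yw_y|y-c|^2=\sum_yw_y|y-\mu|^2+|c-\mu|^2\qquad\text{for every }c.
\]
In one dimension, it shows that the constant closest to a function in $L_2$ is its mean.

\subsection{One draw}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
Scale the weights on $P$ to sum to one, and write $\|f\|_P^2=\sum_{y\in P}w_yf(y)^2$. Let
$\mu$ be the centroid of $P$, and set
\[
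\sigma=\sqrt{\phi(P)},\qquad \delta=\|D\|_P,\qquad \tau(y)=\min\{|y-\mu|,\delta\}.
\]
Then $\|\tau\|_P\le\sigma$ and $0\le\tau\le\delta$. After $c$ is drawn, the cost of $P$ is
at most its old cost $\delta^2$. By the centroid identity, it is also at most
$\sigma^2+|c-\mu|^2$. Hence it is at most $\sigma^2+\tau(c)^2$. Since $c$ has probability
$w_cD(c)^2/\delta^2$, the expected cost is at most
\[
\sigma^2+\|D\tau\|_P^2/\delta^2 .
\]
Let $\bar D=\sum_yw_yD(y)$, so $0\le\bar D\le\delta$. The mean is the closest constant and
$D$ is $1$-Lipschitz, so $\|D-\bar D\|_P\le\|D-D(\mu)\|_P\le\sigma$. Therefore
\[
\|D\tau\|_P\le\bar D\,\|\tau\|_P+\|(D-\bar D)\tau\|_P\le\delta\sigma+\sigma\delta,
\]
and the expected cost is at most $\sigma^2+4\sigma^2$.
\end{proof}

\subsection{A full run}
\begin{proof}[Proof of Lemma~\ref{lem:many}, following \citet{dasgupta2013notes}]
We may assume that $Y$ has more than $k$ points. Let $D_0$ be a constant function larger
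than the diameter of $Y$, and let $D_t(y)=\min\{D_{t-1}(y),|y-c_t|\}$, where $c_t$ is draw
$t$. Every $D_t$ is $1$-Lipschitz. Call $w_yD_t(y)^2$ the cost of $y$ at time $t$. Then
every draw, including the first, is proportional to current cost. Once the total cost is
zero, let the remaining draws repeat $c_1$; this does not change the final cost.

Partition $Y$ into $k$ cells, possibly empty, by nearest center in $\mathbf S$. Then
$\sum_P\phi(P)\le B:=\cost(Y,\mathbf S)$. A cell is \emph{covered} once a draw has come from
it, and a draw from an already covered cell is \emph{wasted}. At time $t$, let $r_t$ count
the wasted draws, so that $u_t=k-t+r_t$ cells are uncovered. Let $A_t$ be their average cost
(zero if $u_t=0$), and let $V_t$ be the total cost of the covered cells. Since $u_k=r_k$,
the final cost is $V_k+r_kA_k$.

\emph{Covered cells.} Condition on the history before a draw and on that draw being the
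first from a cell $P$. Lemma~\ref{lem:one} bounds the expected new cost of $P$ by
$5\phi(P)$, and costs never rise afterward. Each cell has at most one first draw, so
$\E V_t\le5B$ for all $t$.

\emph{Uncovered cells.} Fix the history $\mathcal F_t$ up to a time $t<k$ at which the
total cost is positive. A wasted draw adds one to $r_t$ and does not raise $A_t$. Any other
draw keeps $r_t$ and covers one of the uncovered cells, chosen in proportion to their costs
$a_i$. That cell has expected cost $\sum a_i^2/\sum a_i\ge A_t$ by Cauchy--Schwarz, so the
cells left uncovered have expected average cost at most $A_t$. Thus
\[
\E[r_{t+1}A_{t+1}\mid\mathcal F_t]-r_tA_t
\le\Pr(\text{wasted}\mid\mathcal F_t)\,A_t
=\frac{V_tA_t}{V_t+u_tA_t}\le\frac{V_t}{k-t}.
\]
When the total cost is zero, the first and last expressions both vanish. Taking
expectations and summing from $r_0=0$ gives
\[
\E[V_k+r_kA_k]\le5B\Bigl(1+\sum_{t=0}^{k-1}\frac1{k-t}\Bigr)\le\alpha_kB.\qedhere
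\]
\end{proof}

\subsection{Client and server composition}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathbf S$ minimize $G$, and put $a=\sqrt{\alpha_k}$ and $w_x=1/n_{g(x)}$, so
$\sum_xw_x=m$. For random scalars or vectors $f_x$ indexed by the records, use the $L_2$
norm $\|f_x\|=(\E\sum_xw_x|f_x|^2)^{1/2}$. Lemma~\ref{lem:many} gives
\begin{equation}
\|x-z_x\|\le a\sqrt{G^*},\qquad
\|\dist(q_x,\mathbf C^{(0)})\|\le a\,\|\dist(q_x,\mathbf S)\|.
\label{eq:stages}
\end{equation}
For the first inequality, $w_x$ is constant on each slice, so the slice runs the
$w$-weighted sampler; apply the lemma to each slice and add. For the second, the weighted
anchor cost is $\sum_xw_x\dist(q_x,\cdot)^2$ and the server's randomness is independent of
the anchors; apply the lemma to each realization of the anchors and average. Anchor-Lloyd
steps can only lower the left side.

Let $\varepsilon=\|x-q_x\|$. Distance to a set is $1$-Lipschitz, so the triangle inequality
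and \eqref{eq:stages} give
\begin{align*}
\varepsilon&\le\|x-z_x\|+\|z_x-q_x\|\le a\sqrt{G^*}+\sqrt{md\gamma^2/4},\\
\sqrt{\E G(\mathbf C^{(0)})}=\|\dist(x,\mathbf C^{(0)})\|
&\le\varepsilon+a\,\|\dist(q_x,\mathbf S)\|
\le\varepsilon+a\bigl(\varepsilon+\sqrt{G^*}\bigr).
\end{align*}
Substituting the first line into the second proves \eqref{eq:root}. Now square, and use
$\Phi\le G$ and $G^*\le m\Phi^*$. At $\gamma=0$ this gives \eqref{eq:zero}. In general, the
inequality $(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2$ gives \eqref{eq:additive}.
\end{proof}

\paragraph{Rounded anchors.}
Quantization enters only through $\|z_x-q_x\|$. If storing a grid point moves it by a
further distance of at most $\rho$, replace $\sqrt{md\gamma^2/4}$ in \eqref{eq:root} by
$\sqrt{md\gamma^2/4}+\sqrt m\,\rho$. For $m=2$ this is the floating-point variant in
\citet[Appendix~B.3]{reddy2026unlearning}.

\end{document}
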